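# Recurrent Natural Policy Gradient for POMDPs: The Costs of Memory and Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-time guarantee of Cayci and Eryilmaz for recurrent natural policy gradient in partially observable Markov decision processes (POMDPs) contains two factors that can grow exponentially with the sequence length. One comes from exploding gradients, and the other from a concentrability assumption. We study a damped, block-wise variant of their method that takes $O(\log(1/\varepsilon))$ natural gradient steps. Its optimization and statistical errors are free of the first factor at every network width, and it needs no concentrability assumption.

Let $\gamma$ be the discount factor, $\mathbb A$ the action set, and $\lambda$ the larger of one and the recurrent gain. Put $\xi=\log_{1/\gamma}\lambda^2$ and $\chi=\log_{1/\gamma}|\mathbb A|$. When action values lie in the reference class of Cayci and Eryilmaz, $\tilde O(\varepsilon^{-\max\{4,\chi+\xi\}})$ trajectories suffice to learn an $\varepsilon$-optimal recurrent policy of width $\tilde O(\varepsilon^{-\max\{2,\xi\}})$. Bounded coverage lowers the sample exponent to $\max\{4,\xi\}$. In the worst case over activations, the last two exponents are optimal for every gain, and the first is optimal when $\gamma\lambda\le1$.

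## 1 Introduction

In a POMDP, a good action may depend on the whole past, and the number of possible pasts grows exponentially with time. Recurrent neural networks (RNNs) are a common way to compress this past. Cayci and Eryilmaz (2025), cited below as CE, analyzed a natural policy gradient method (Rec-NPG) whose actor is an independently recurrent neural network (IndRNN). For rewards bounded by one, their main result (CE, Theorem 6.3) bounds the best optimality gap over $N$ iterations by a multiple of

$$
\frac{\ln|\mathbb A|}{(1-\gamma)\sqrt N}+\frac{\|\rho\|^2\,p_T}{(1-\gamma)m^{1/4}}+\frac{\gamma^T}{(1-\gamma)^2}+\frac{\sqrt\kappa}{N\sqrt{1-\gamma}}\sum_{n<N}\mathbb E\,(\varepsilon_{\mathsf{cfa},n})^{1/2}. \tag{1}
$$

Here $m$ is the width, $T$ the sequence length, $\rho$ a projection radius, and $\varepsilon_{\mathsf{cfa},n}$ the compatible function approximation error. Two observations about (1) lead to the present work.

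**Observation 1.** The factor $p_T$ is at least $\sum_{k<T}(\alpha\varrho_1)^k$, where $\alpha$ is the initial magnitude of the recurrent weights and $\varrho_1$ bounds the slope of the activation. It is exponential in $T$ when $\alpha\varrho_1>1$. CE identify this as a key limitation and suggest preconditioning as a possible remedy. Their upper bound does not show how much of the growth is unavoidable.

**Observation 2.** The coefficient $\kappa$ bounds the likelihood ratio between trajectories of an optimal policy and those of every iterate. The first iterate is uniform, so $\kappa\ge|\mathbb A|^T$ for a deterministic optimal policy. Later iterates can make it larger. Together with the critic bound of CE, (1) calls for $\kappa^2\,\mathrm{poly}(p_T)\,\varepsilon^{-6}$ trajectories.

We measure memory and exploration on the time scale set by the discount:

$$
\lambda=\max\{1,\alpha\varrho_1\},\qquad \xi=\frac{2\ln\lambda}{\ln(1/\gamma)},\qquad \chi=\frac{\ln|\mathbb A|}{\ln(1/\gamma)}.
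$$

For $\gamma^T\asymp\varepsilon$, we have $p_T\gtrsim\varepsilon^{-\xi/2}$ and $|\mathbb A|^T\asymp\varepsilon^{-\chi}$. We address three questions.

**Q₁. Can exploding gradients and the assumption on the iterates be removed from (1)?**

▷ Yes, for a modified update. One backward sweep of damped natural gradient steps gives a last-iterate bound with no $p_T$, no $m^{-1/4}$ term, and no concentrability assumption (Theorem 5.1).

**Q₂. What resources suffice once the approximation error is included?**

▷ Theorems 5.4 and 6.1 give the rates in the table below. The final policy is a softmax over an ordinary weight-shared IndRNN. Its width does not depend on coverage.

**Q₃. Which costs are intrinsic?**

▷ Theorem 7.1 gives lower bounds for all learners. In particular, long memory has a statistical price that no preconditioner removes.

| | CE | This paper | Lower bound |
|---|---|---|---|
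| Natural gradient steps | $\varepsilon^{-2}$ | $\log(1/\varepsilon)$ | |
| Trajectories, coverage $\kappa$ | $\kappa^2\mathrm{poly}(p_T)\varepsilon^{-6}$ | $\kappa\,\varepsilon^{-\max\{4,\xi\}}$ | same exponent |
| Trajectories, no coverage assumption | not covered | $\varepsilon^{-\max\{4,\chi+\xi\}}$ | same exponent if $\gamma\lambda\le1$ |
| Width of the final actor | at least $p_T^4\varepsilon^{-4}$ | $\varepsilon^{-\max\{2,\xi\}}$ | same exponent |

### 1.1 Previous work

Natural policy gradient is due to Kakade (2001). Feedforward neural versions for fully observed problems were analyzed by Wang et al. (2019) and Cayci et al. (2022). Gaur et al. (2024) obtain $\tilde O(\varepsilon^{-3})$ samples, up to approximation errors, under further regularity conditions that we do not impose.

For POMDPs, Kara and Yüksel (2023) study finite windows under filter stability. Huang et al. (2026) add a neural critic, assuming both filter stability and concentrability. The closest work to ours is CE, which builds on Cayci and Eryilmaz (2024). Difficulties caused by long memory in supervised learning are studied by Li et al. (2021) and Zucchet and Orvieto (2024).

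Our upper bounds use several known ideas:

- The backward order is that of policy search by dynamic programming (Bagnell et al., 2003).
- Uniform exploration of POMDP histories appears in Kearns et al. (1999).
- The leave-one-out argument follows Forster and Warmuth (2002) and Mourtada and Rosasco (2022).
- Ma et al. (2023) showed how to tune ridge regression to a likelihood ratio.
- Output scaling comes from Chizat et al. (2019).
- Section 6 is a regression form of the imitation method of Ross and Bagnell (2014).

Our lower bounds use standard bandit and tree arguments (Auer et al., 2002; Krishnamurthy et al., 2016). Their main new ingredient is Lemma C.1. It shows that the reference class can prescribe values of Euclidean norm nearly $\lambda^t$ at time $t$ while vanishing exactly at all other times, despite weight sharing.

### 1.2 Notation

We write $\operatorname{avg}_a$ for the uniform average over $\mathbb A$, and $|f|_z^2=\operatorname{avg}_a f(z,a)^2$. Unmarked norms are Euclidean or operator norms. The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$ and constants depending on $\gamma,\alpha,|\mathbb A|$, the activation, and the radius $\nu$ defined below. It hides no dependence on the input dimension or on the numbers of states and observations.

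## 2 Preliminaries on POMDPs

The state, observation and action sets $\mathbb S,\mathbb Y,\mathbb A$ are finite, with $|\mathbb A|\ge2$. Each pair $x=(y,a)$ is a vector in the unit ball of $\mathbb R^d$. Rewards are $r_t=r(S_t,A_t)\in[-1,1]$.

A policy $\pi=(\pi_t)$ draws $A_t$ from $\pi_t(\cdot|Z_t)$, where $Z_t=(Y_0,A_0,\dots,Y_t)$. Its value is $V^\pi=\mathbb E^\pi\sum_t\gamma^tr_t$. We fix an optimal policy $\pi^\star$, with value $V^\star$. Throughout,

$$
\varepsilon\in(0,1),\qquad H=\frac1{1-\gamma},\qquad T=\min\{t:H\gamma^t\le\varepsilon\}.
$$

A history is *feasible* if some policy produces it with positive probability. The law of $S_t$ given a feasible history and an action does not depend on that policy (CE, Proposition D.1). Hence

$$
Q_t^\pi(z,a)=\mathbb E^\pi\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,Z_t=z,\ A_t=a\Big]
$$

is defined on all feasible pairs. It is bounded by $H$ and depends only on $\pi_{t+1},\pi_{t+2},\dots$.

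We use the performance difference formula in the form

$$
\Big|V^{\pi'}-V^\pi-\sum_{t<T}\gamma^t\,\mathbb E^{\pi'}\big\langle Q_t^\pi(Z_t,\cdot),\,\pi'_t(\cdot|Z_t)-\pi_t(\cdot|Z_t)\big\rangle\Big|\le2\varepsilon. \tag{2}
$$

Indeed, the $t$-th summand is the change in value when a switch from $\pi'$ to $\pi$ is postponed from time $t$ to $t+1$. Switching at time $T$ changes $V^{\pi'}$ by at most $2H\gamma^T$.

As in CE, the learner can restart the system independently and observes rewards. A *return of $\pi$ from time $t$* is $R=\sum_{k<\mathsf G}r_{t+k}$, where $\pi$ is followed after time $t$ and $\mathsf G$ is an independent length with $\mathbb P(\mathsf G>k)=\gamma^k$. It satisfies

$$
\mathbb E[R\,|\,Z_t,A_t]=Q_t^\pi(Z_t,A_t),\qquad \mathbb E[R^2\,|\,Z_t,A_t]\le\mathbb E\,\mathsf G^2\le2H^2. \tag{3}
$$

**Definition 2.1 (Coverage).** For a roll-in policy $\pi^b$, let

$$
\kappa_t=|\mathbb A|\max_z\frac{\mathbb P^{\pi^\star}(Z_t=z)}{\mathbb P^{\pi^b}(Z_t=z)},\qquad\text{with }0/0=0.
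$$

The default choice of $\pi^b$ is the uniform policy. Then $\kappa_t\le|\mathbb A|^{t+1}$ in every POMDP. Also $\kappa_t\le|\mathbb A|\kappa$ for $t<T$, because the uniform policy is the first iterate in (1). Any other $\pi^b$ with finite $\kappa_t$ is allowed.

## 3 Independently Recurrent Neural Networks

We take the architecture and initialization from CE. The activation $\varrho$ is smooth, and $|\varrho|,|\varrho'|,|\varrho''|$ are bounded by $\varrho_0,\varrho_1,\varrho_2$. A unit with parameter $\theta=(w,u)\in\mathbb R^{1+d}$ computes

$$
h_t=\varrho(wh_{t-1}+\langle u,x_t\rangle),\qquad h_{-1}=0.
$$

A network $\Phi=(\theta_1,\dots,\theta_m)$ of even width outputs

$$
F_t(z,a;\Phi)=\frac1{\sqrt m}\sum_{i=1}^mc_i\,h_t(z,a;\theta_i).
$$

At initialization, the first $m/2$ units have independent $c_i\sim\mathrm{Unif}\{\pm1\}$, $w_i\sim\mathrm{Unif}\{\pm\alpha\}$ and $u_i\sim\mathcal N(0,I_d)$. The remaining units copy them with the opposite $c_i$. Thus $F_t(\cdot;\Phi^0)=0$.

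### 3.1 Reference function class

Let $\psi_t=\nabla_\theta h_t$. For $|w|=\alpha$, the chain rule gives

$$
\|\psi_t\|\le L_t:=\varrho_1\sqrt{1+\varrho_0^2}\,\sum_{k=0}^t(\alpha\varrho_1)^k=O\big((t+1)\lambda^t\big).
$$

Consequently $\|\nabla F_t(\cdot;\Phi^0)\|\le L_t$.

**Definition 3.1 (after CE, Definitions 3.2–3.3).** The class $\mathscr F_\nu$ consists of the sequences

$$
f_t(z,a;v)=\mathbb E_\theta\langle\psi_t(z,a;\theta),v(\theta)\rangle,\qquad t\ge0,
$$

on feasible pairs. Here $\theta$ has the initialization law, and the transportation mapping $v$ satisfies $\sup_\theta\|v(\theta)\|\le\nu$.

Given such a $v$, set $\omega^v=(c_iv(\theta_i)/\sqrt m)_{i\le m}$. Then $\|\omega^v\|\le\nu$, and

$$
\nabla F_t(z,a;\Phi^0)^\top\omega^v=\frac2m\sum_{i\le m/2}\langle\psi_t(z,a;\theta_i),v(\theta_i)\rangle. \tag{4}
$$

The summands are independent, have mean $f_t(z,a;v)$, and are bounded by $\nu L_t$.

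### 3.2 Scaled steps

Let $\beta\ge1$ bound $\|\nabla_\theta^2h_t\|$ for all $t<T$, all inputs, and all $\theta$ with $|w|\le\alpha+1$. One can take $\ln\beta=O(T)$, as shown in Appendix A. Put $\eta=H(1+\ln|\mathbb A|)/\varepsilon$.

The *scaled step* from $\Phi^0$ in direction $\omega$ produces the softmax policy

$$
\pi_t(a|z)\propto\exp\Big(s\,F_t\big(z,a;\Phi^0+\tfrac\eta s\,\omega\big)\Big),\qquad s=\beta(1+\eta^2\|\omega\|^2). \tag{5}
$$

The inverse temperature $s$ keeps the network close to its linearization at any width.

## 4 Backward Rec-NPG: A High-Level View

During training, the actor has $T$ independently initialized blocks of widths $m_0,\dots,m_{T-1}$. Block $t$ processes the history and chooses the action at time $t$. Since the recurrent matrix is diagonal, this is a single IndRNN with a time-dependent readout. Actions at times $t\ge T$ are uniform.

For block $t$, define

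$$
g_t(z,a)=\nabla F_t(z,a;\Phi_t^0)-\operatorname{avg}_{a'}\nabla F_t(z,a';\Phi_t^0),\qquad X_t(z)=\operatorname{avg}_a\,g_t(z,a)g_t(z,a)^\top.
$$

**Algorithm 1 (Backward Rec-NPG).** The inputs are sample sizes $n_t\ge1$ and damping levels $\zeta_t>0$. For $t=T-1,\dots,0$:

1. Draw $n_t$ independent triples $(Z^j,A^j,R^j)$. For each, follow $\pi^b$ to a history $Z^j$ at time $t$, take a uniform action $A^j$, and collect a return $R^j$ of the current actor.
2. Compute
$$
\Sigma_t=\zeta_tI+\sum_jX_t(Z^j),\qquad \hat\omega_t=\Sigma_t^{-1}\sum_jg_t(Z^j,A^j)R^j.
$$
3. Update block $t$ by the scaled step (5) in direction $\hat\omega_t$.

Output the final actor $\hat\pi$.

At the start of stage $t$, blocks $0,\dots,t$ still act uniformly. With the default $\pi^b$, all samples are therefore on-policy. Up to scalar factors, $g_t$ is the score of block $t$, $\Sigma_t$ is its damped empirical Fisher matrix, and $\hat\omega_t$ is its natural gradient.

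## 5 Theoretical Analysis of Backward Rec-NPG

Let $q_t=Q_t^{\hat\pi}-\operatorname{avg}_aQ_t^{\hat\pi}$. This is the time-$t$ advantage function of the actor used at stage $t$. Define the regularized compatible approximation error

$$
\varepsilon_{\mathsf{app},t}=\mathbb E\min_\omega\Big\{\mathbb E^{\pi^b}\big|q_t-g_t^\top\omega\big|_{Z_t}^2+\frac{\zeta_t}{n_t}\|\omega\|^2\Big\}.
$$

**Theorem 5.1 (Last-iterate bound).** For every POMDP, every $\alpha$, all even widths, and all $n_t,\zeta_t$,

$$
\mathbb E[V^\star-V^{\hat\pi}]\le3\varepsilon+\sum_{t<T}\gamma^t\left[4\sqrt{\kappa_t\,\varepsilon_{\mathsf{app},t}}+5H\min\left\{\sqrt{\frac{\kappa_tm_t(d+1)}{n_t}},\ L_t\sqrt{\frac{|\mathbb A|}{\zeta_t}}\right\}\right].
$$

The proofs for this section are in Appendix A.

**Remark 5.2 (Removing exploding gradients).** Take $n_t=\lceil\kappa_tm_t(d+1)H^4/\varepsilon^2\rceil$. The first branch of the minimum and Cauchy–Schwarz give

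$$
\mathbb E[V^\star-V^{\hat\pi}]\le8\varepsilon+4\Big(H\max_{t<T}\kappa_t\sum_{t<T}\gamma^t\varepsilon_{\mathsf{app},t}\Big)^{1/2}.
$$

This has the form of (1), with all sampling errors included. The number of steps and the sample sizes do not depend on $\alpha$, and no minimum width is required. The damping may be arbitrarily small. The gain still affects the approximation error and, through $s$, the numerical precision needed in (5).

To control the approximation error, we use the reference class.

**Assumption 5.3.** Almost surely, $Q^{\hat\pi}\in\mathscr F_\nu$.

CE impose such a condition on all their iterates. They also need a Rademacher complexity bound for the associated mappings (CE, Assumption 6.7 and Proposition 6.8). We need no such bound, because $q_t$ is independent of block $t$.

**Theorem 5.4 (Sample complexity).** Let $\Delta_t=\varepsilon/(T\gamma^t)$, and choose

$$
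\zeta_t=\frac{|\mathbb A|H^2L_t^2}{\Delta_t^2},\qquad n_t=\Big\lceil\frac{\kappa_t\nu^2\zeta_t}{\Delta_t^2}\Big\rceil,\qquad m_t=2\Big\lceil\frac{\kappa_t\nu^2L_t^2}{\Delta_t^2}\Big\rceil.
$$

Under Assumption 5.3, $\mathbb E[V^\star-V^{\hat\pi}]\le14\varepsilon$. Moreover:

1. With uniform $\pi^b$ and no further assumption, $\sum_tn_t=\tilde O(\varepsilon^{-\max\{4,\chi+\xi\}})$ and $\sum_tm_t=\tilde O(\varepsilon^{-\max\{2,\chi+\xi\}})$.
2. If $\kappa_t\le\bar\kappa$ for all $t<T$, then $\sum_tn_t=\tilde O(\bar\kappa\,\varepsilon^{-\max\{4,\xi\}})$ and $\sum_tm_t=\tilde O(\bar\kappa\,\varepsilon^{-\max\{2,\xi\}})$.

**Remark 5.5 (When long memory starts to cost).** The bounds of CE deteriorate once $\alpha\varrho_1>1$. Under bounded coverage, our sample exponent stays at $4$ up to $\alpha\varrho_1=\gamma^{-2}$, and our width exponent stays at $2$ up to $\alpha\varrho_1=\gamma^{-1}$.

## 6 Recovering a Weight-Shared Actor

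We now convert $\hat\pi$ into a policy with one set of weights and one readout for all times. This also removes coverage from the width.

**Algorithm 2 (Weight tying).** Initialize a fresh IndRNN $\Phi^0$ of width $m$, and set $\omega^0=0$. For $k=0,\dots,K-1$:

1. Let $\pi^k$ be the policy (5) with direction $\omega^k$, used at all times.
2. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Follow $\pi^k$ to $Z_t$, take a uniform action $A_t$, and collect a return $R$ of $\hat\pi$.
3. With $\phi=\nabla F_t(Z_t,A_t;\Phi^0)$, set
$$
\omega^{k+1}=\operatorname{Proj}_{\|\omega\|\le\nu}\big[\omega^k-\sigma\gamma^{2t}(\phi^\top\omega^k-R)\,\phi\big].
$$

Output $\tilde\pi=\pi^k$ for a uniformly random $k<K$.

Put $\bar L=\max_{t<T}\gamma^tL_t$, $\tilde L=\max_{t<T}\gamma^{2t}L_t$ and $\Delta_*=\varepsilon/(T\sqrt{|\mathbb A|})$.

**Theorem 6.1 (Weight-shared actor).** In the setting of Theorem 5.4, choose

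$$
\sigma=\frac{\Delta_*^2}{4H^2\tilde L^2},\qquad K=\Big\lceil\frac{2\nu^2}{\sigma\Delta_*^2}\Big\rceil,\qquad m=2\Big\lceil\frac{4\nu^2\bar L^2}{\Delta_*^2}\ln\big(2eT|\mathbb Y\times\mathbb A|^T\big)\Big\rceil.
$$

Then $\mathbb E[V^\star-V^{\tilde\pi}]\le21\varepsilon$, and

$$
K=\tilde O(\varepsilon^{-\max\{4,\xi\}}),\qquad m=\tilde O\big(\varepsilon^{-\max\{2,\xi\}}\ln|\mathbb Y\times\mathbb A|\big).
$$

The total number of trajectories thus keeps the orders in Theorem 5.4. The proof is in Appendix B.

## 7 Lower Bounds

A *learner* may choose all actions adaptively and use trajectories of any length. It outputs an arbitrary policy. It *solves* a family of POMDPs if its expected optimality gap is at most $\varepsilon$ on each member.

**Theorem 7.1 (Lower bounds).** Fix $\gamma\in(0,1)$, $|\mathbb A|\ge2$, and positive $\alpha,\nu,\delta,C_1$. There is a smooth activation with $\varrho_0\le1$, $\varrho_1=1$ and $\varrho_2<\infty$ for which the following holds. For all sufficiently small $\varepsilon$, there are families of finite POMDPs with

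$$
d\le\varepsilon^{-\delta},\qquad \ln|\mathbb Y|=O(\ln(1/\varepsilon)),\qquad Q^\pi\in\mathscr F_\nu\ \text{ for every policy }\pi,
$$

such that:

1. Solving one family requires at least $\varepsilon^{-\max\{4,\ \xi,\ \chi+\min\{\xi,2\}\}+\delta}$ trajectories.
2. Solving one family requires at least $\varepsilon^{-\max\{4,\xi\}+\delta}$ trajectories, although a known roll-in policy has $\kappa_t\le|\mathbb A|^2$ for all $t$.
3. In one of the POMDPs, every $\varepsilon$-optimal softmax IndRNN policy with weights bounded by $\varepsilon^{-C_1}$ has width at least $\varepsilon^{-\max\{2,\xi\}+\delta}$. The weights here include the readout, which absorbs the temperature and may depend on time.

The proof is in Appendix C.

**Remark 7.2 (Scope).**

- Part 1 matches Theorem 5.4(1) when $\xi\le2$, that is, when $\gamma\lambda\le1$.
- Parts 2 and 3 match Theorems 5.4(2) and 6.1 for every gain. For $\xi>4$, the roll-in policy in part 2 is not uniform.
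- Part 3 allows weights far from initialization, so it applies beyond the kernel regime.
- The activation is periodic. The exponents therefore cannot be improved under the conditions that CE place on $\varrho$, but a particular activation such as $\tanh$ might allow smaller ones.

## 8 Conclusion

A damped backward sweep removes the exploding-gradient factor from the optimization and statistical errors of recurrent natural policy gradient, and it needs no concentrability assumption. Long memory still enlarges the reference class. We determined the resulting width exponent, the sample exponent under bounded coverage, and the sample exponent without coverage when $\gamma\lambda\le1$.

The guarantees concern the modified method, and we make no new claim about the original Rec-NPG iteration. When $\gamma\lambda>1$ and no covering policy is known, the optimal sample exponent lies between $\max\{4,\xi,\chi+2\}$ and $\max\{4,\chi+\xi\}$. Closing this gap remains open.

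## Appendix A. Proofs for Section 5

We first justify the bound on $\beta$. For $|w|\le\alpha+1$, differentiating the recursion gives

$$
\|\nabla h_t\|\le\varrho_1B_t,\qquad\text{where } B_t:=(\alpha+1)\|\nabla h_{t-1}\|+\sqrt{1+\varrho_0^2},
$$

$$
\|\nabla^2h_t\|\le\varrho_1(\alpha+1)\|\nabla^2h_{t-1}\|+2\varrho_1\|\nabla h_{t-1}\|+\varrho_2B_t^2.
$$

These recursions give a computable $\beta$ with $\ln\beta=O(T)$.

**Lemma A.1 (A scaled step is nearly greedy).** Let $\pi$ be given by (5), and let $t<T$. Let $\hat f(z,a)$ equal $\nabla F_t(z,a;\Phi^0)^\top\omega$ up to an additive function of $z$. For every function $f$ and every distribution $\pi'$ on $\mathbb A$,

$$
\langle f(z,\cdot),\pi'-\pi_t(\cdot|z)\rangle\le\frac\varepsilon H+2\sqrt{|\mathbb A|}\,|f-\hat f|_z.
$$

*Proof.* The step has length $\eta\|\omega\|/s\le1$. Along it, the Hessian of $F_t$ is block diagonal with norm at most $\beta$. Since $F_t(\cdot;\Phi^0)=0$, the logits $l(a)$ in (5) differ from $\eta\nabla F_t(z,a;\Phi^0)^\top\omega$ by at most $\beta\eta^2\|\omega\|^2/(2s)\le1/2$.

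For a softmax distribution, $\ln\sum_ae^{l(a)}$ equals $\langle l,\pi_t\rangle$ plus the entropy of $\pi_t$. Thus $\max_al(a)-\langle l,\pi_t\rangle\le\ln|\mathbb A|$, and

$$
\langle\hat f,\pi'-\pi_t\rangle\le\frac{1+\ln|\mathbb A|}{\eta}=\frac\varepsilon H.
$$

Replacing $\hat f$ by $f$ costs at most $2\max_a|f-\hat f|\le2\sqrt{|\mathbb A|}\,|f-\hat f|_z$. ∎

Fix a stage $t$ and drop its index. Condition on the initialization of its block and on all stages with larger index. Then $q$ and $g$ are fixed. Define

$$
\ell(z)=\operatorname{tr}(\Sigma^{-1}X(z)),\qquad \bar\omega=\Sigma^{-1}\sum_{j=1}^n\operatorname{avg}_a\,g(Z^j,a)q(Z^j,a).
$$

**Lemma A.2 (Leave-one-out bounds).** Let $Z^0$ be an independent copy of $Z^1$. Then

$$
\mathbb E\min\{1,\ell(Z^0)\}\le\frac{2m(d+1)}n,
$$

$$
\mathbb E\Big[\mathbf 1_{\{\ell(Z^0)\le1\}}\,|q-g^\top\bar\omega|_{Z^0}^2\Big]\le4\min_\omega\Big\{\mathbb E|q-g^\top\omega|_{Z^0}^2+\frac\zeta n\|\omega\|^2\Big\}.
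$$

*Proof.* Let $\Sigma'=\Sigma+X(Z^0)$. Let $\mu_i$ be the eigenvalues of $\Sigma^{-1/2}X(Z^0)\Sigma^{-1/2}$, which sum to $\ell=\ell(Z^0)$. Then

$$
\operatorname{tr}(\Sigma'^{-1}X(Z^0))=\sum_i\frac{\mu_i}{1+\mu_i}\ge\frac\ell{1+\ell}\ge\frac12\min\{1,\ell\}.
$$

The $n+1$ quantities $\operatorname{tr}(\Sigma'^{-1}X(Z^j))$, $0\le j\le n$, are exchangeable and sum to at most $m(d+1)$. This proves the first bound.

Let $\omega'$ minimize $\sum_{j=0}^n|q-g^\top\omega|_{Z^j}^2+\zeta\|\omega\|^2$. Exchangeability and optimality give, for every fixed $\omega$,

$$
\mathbb E|q-g^\top\omega'|_{Z^0}^2\le\mathbb E|q-g^\top\omega|_{Z^0}^2+\frac\zeta{n+1}\|\omega\|^2. \tag{6}
$$

Let the matrix $\mathbf g$ have rows $g(Z^0,a)^\top/\sqrt{|\mathbb A|}$, and let the vector $\mathbf q$ have entries $q(Z^0,a)/\sqrt{|\mathbb A|}$. Subtracting the normal equations for $\omega'$ and $\bar\omega$ gives $\Sigma(\omega'-\bar\omega)=\mathbf g^\top(\mathbf q-\mathbf g\omega')$. Hence

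$$
\mathbf q-\mathbf g\bar\omega=(I+\mathbf g\Sigma^{-1}\mathbf g^\top)(\mathbf q-\mathbf g\omega').
$$

The matrix in parentheses has norm at most $1+\ell$. Together with (6), this proves the second bound. ∎

**Proof of Theorem 5.1.** Keep the conditioning above, and condition also on $Z^1,\dots,Z^n$. The returns at this stage have conditional mean $Q_t^{\hat\pi}$, since the blocks after $t$ never change again. By (3) and $\operatorname{avg}_ag=0$, the estimate $\hat\omega$ has mean $\bar\omega$, and

$$
\operatorname{Cov}(\hat\omega)\preceq2H^2\,\Sigma^{-1}\Big(\sum_jX(Z^j)\Big)\Sigma^{-1}\preceq2H^2\Sigma^{-1}.
$$

So $\mathbb E|g^\top(\hat\omega-\bar\omega)|_z^2\le2H^2\ell(z)$ for every $z$.

Let $\mathrm{Reg}(z)=\langle q(z,\cdot),\pi_t^\star(\cdot|z)-\hat\pi_t(\cdot|z)\rangle$. Use Lemma A.1 when $\ell(z)\le1$, and $\mathrm{Reg}(z)\le2H$ otherwise. This gives

$$
\mathbb E[\mathrm{Reg}(z)\,|\,Z^1,\dots,Z^n]\le\frac\varepsilon H+2\sqrt{|\mathbb A|}\,\mathbf 1_{\{\ell(z)\le1\}}|q-g^\top\bar\omega|_z+3H\sqrt{|\mathbb A|\min\{1,\ell(z)\}}.
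$$

Average over $z$ drawn under $\pi^\star$ and over all remaining randomness. Apply Cauchy–Schwarz, change measure using Definition 2.1, and use Lemma A.2. The second term contributes at most $4\sqrt{\kappa_t\varepsilon_{\mathsf{app},t}}$. The third contributes at most $3H\sqrt{2\kappa_tm_t(d+1)/n_t}$.

Since $\ell(z)\le\operatorname{tr}X(z)/\zeta_t\le L_t^2/\zeta_t$ for every $z$, the third term is also at most $3HL_t\sqrt{|\mathbb A|/\zeta_t}$. This second estimate needs no change of measure.

Multiply by $\gamma^t$, sum over $t<T$, and apply (2) with $\pi'=\pi^\star$ and $\pi=\hat\pi$. ∎

**Proof of Theorem 5.4.** Condition on the stages with index larger than $t$. This fixes $Q_t^{\hat\pi}$ and leaves block $t$ with its initialization law. By Assumption 5.3, for almost every such realization some $v$ bounded by $\nu$ represents this fixed function. Choose one and use the comparator $\omega^v$.

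Centering over actions does not increase $|\cdot|_z$, so (4) gives

$$
\varepsilon_{\mathsf{app},t}\le\frac{2\nu^2L_t^2}{m_t}+\frac{\zeta_t\nu^2}{n_t}\le\frac{2\Delta_t^2}{\kappa_t}.
$$

The second branch in Theorem 5.1 now bounds the gap by

$$
3\varepsilon+(4\sqrt2+5)\sum_{t<T}\gamma^t\Delta_t\le14\varepsilon.
$$

Up to rounding,

$$
n_t=\tilde O\big(\kappa_t\gamma^{(4-\xi)t}\varepsilon^{-4}\big),\qquad m_t=\tilde O\big(\kappa_t\gamma^{(2-\xi)t}\varepsilon^{-2}\big).
$$

For $t<T$ we have $\varepsilon/H<\gamma^t\le1$. Substituting $\kappa_t\le|\mathbb A|\gamma^{-\chi t}$ or $\kappa_t\le\bar\kappa$ gives the two claims. ∎

## Appendix B. Proof of Theorem 6.1

Condition on $\hat\pi$, and fix $v$ representing $Q^{\hat\pi}$. Let $\omega^v$ be its comparator in the fresh network. Let $e_*$ be the maximum of

$$
\gamma^t\big|\nabla F_t(z,a;\Phi^0)^\top\omega^v-Q_t^{\hat\pi}(z,a)\big|
$$

over $t<T$ and feasible pairs. There are at most $N_*=T|\mathbb Y\times\mathbb A|^T$ such pairs. By (4) and Hoeffding's inequality,

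$$
\mathbb P(e_*>x)\le2N_*\exp\Big(-\frac{mx^2}{4\nu^2\bar L^2}\Big).
$$

Integrating gives $\mathbb Ee_*^2\le4\nu^2\bar L^2\ln(2eN_*)/m\le\Delta_*^2/2$.

At round $k$, let $e_k=\gamma^t(\phi^\top\omega^k-Q_t^{\hat\pi}(Z_t,A_t))$. The number $\gamma^t\phi^\top(\omega^k-\omega^v)$ differs from $e_k$ by at most $e_*$. Nonexpansiveness of the projection and (3) yield

$$
\mathbb E\|\omega^{k+1}-\omega^v\|^2\le\mathbb E\|\omega^k-\omega^v\|^2-\sigma\mathbb Ee_k^2+\sigma\mathbb Ee_*^2+\sigma^2\big(\bar L^2\,\mathbb Ee_k^2+2H^2\tilde L^2\big).
$$

Since $\bar L\le H\tilde L/\varepsilon$, we have $\sigma\bar L^2\le1/2$. Telescoping gives

$$
\frac1K\sum_{k<K}\mathbb Ee_k^2\le\frac{2\nu^2}{\sigma K}+2\mathbb Ee_*^2+4\sigma H^2\tilde L^2\le3\Delta_*^2.
$$

Apply (2) with $\pi'=\pi^k$ and $\pi=\hat\pi$. Then apply Lemma A.1 to $\pi^k$, with $f=Q_t^{\hat\pi}$ and comparison distribution $\hat\pi_t(\cdot|z)$. Round $k$ samples its history from $\pi^k$ and its time uniformly, so

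$$
\mathbb E[V^{\hat\pi}-V^{\pi^k}]\le3\varepsilon+2T\sqrt{|\mathbb A|\,\mathbb Ee_k^2}.
$$

The average over $k$ is at most $(3+2\sqrt3)\varepsilon\le7\varepsilon$. Adding the bound of Theorem 5.4 gives $21\varepsilon$.

The orders of $K$ and $m$ follow from $\tilde L^2=\tilde O(\varepsilon^{-\max\{0,\xi-4\}})$ and $\bar L^2=\tilde O(\varepsilon^{-\max\{0,\xi-2\}})$. ∎

## Appendix C. Proof of Theorem 7.1

### C.1 The activation and the POMDPs

Fix $\iota\in(0,1]$ and an integer $k\ge1$, both chosen in Section C.3. Put $c_0=(k+2)^{-1/2}$.

Let $\varrho$ be a smoothed triangle wave of period $\Lambda$ with $\max|\varrho'|=1$ and

$$
b:=\frac1\Lambda\int_0^\Lambda\varrho'(x)^2\,dx\ge\frac1{1+\iota}.
$$

Rescaling both axes makes $\Lambda$ and $\varrho_0$ as small as we wish without changing $b$ or $\varrho_1$.

For $U\sim\mathcal N(0,1)$, the density of $c_0U\bmod\Lambda$ relative to the uniform law is

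$$
1+2\sum_{j\ge1}e^{-2\pi^2j^2c_0^2/\Lambda^2}\cos(2\pi jx/\Lambda).
$$

It tends to one uniformly as $\Lambda\to0$. Let $J(U)$ be its reciprocal at $x=c_0U$. Choose $\Lambda$ so small that $J\le1+\iota$ and $\varrho_0\le1$. Weighting the law of $U$ by $J$ makes $c_0U\bmod\Lambda$ exactly uniform.

Each POMDP has integer parameters $0\le\tau_0\le\tau$ and $D\ge1$, a gap $\Delta\in(0,1/2]$, and secret words $\mathbf a_1,\dots,\mathbf a_D\in\mathbb A^{\tau-\tau_0+1}$. Fix a known action $a^\circ$.

*Dynamics.* At time $\tau_0$, a context $i\in\{1,\dots,D\}$ is drawn uniformly. The *node* at time $t\le\tau$ consists of all earlier actions and, once drawn, the context. The state records the node. It moves to a fixed state at time $\tau+1$ and then to an absorbing state.

*Rewards.* At time $\tau$, the state also contains an independent hidden sign for each action, and the reward is the sign of the chosen action. This sign has mean $\Delta$ if

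$$
A_0=\dots=A_{\tau_0-1}=a^\circ\quad\text{and}\quad(A_{\tau_0},\dots,A_\tau)=\mathbf a_i.
$$

Otherwise it has mean zero. All other rewards vanish.

*Inputs.* Let $M=D|\mathbb A|^{\tau+1}$, which bounds the number of feasible pairs at each time $t\le\tau$. Give the nodes at each time distinct labels $(l_1,\dots,l_k)\in\{1,\dots,\lceil M^{1/k}\rceil\}^k$, independently of the secrets. Take distinct standard basis vectors $e_a$ for actions, $e_t$ for clocks, and $e_{t,j,l}$ for labels. Action $a$ is encoded as $c_0e_a$. The observation at time $t\le\tau$ is

$$
c_0\Big(e_t+\sum_{j=1}^ke_{t,j,l_j}\Big).
$$

The observation is $c_0e_{\tau+1}$ at time $\tau+1$, and zero afterwards.

All inputs have norm at most one, and

$$
d=|\mathbb A|+\tau+2+(\tau+1)k\lceil M^{1/k}\rceil.
$$

Up to time $\tau$, feasible histories correspond one-to-one to nodes. We index the coordinates of $u$ like the basis vectors.

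### C.2 Interpolation in the reference class

**Lemma C.1.** Let $p\ge2$ and $t\le\tau$. Let $f$ be any real function on the feasible pairs at time $t$, viewed as a vector. There is a mapping $v$ such that, on feasible pairs, $f_t(\cdot;v)=f$ and $f_{t'}(\cdot;v)=0$ for every $t'\ne t$, and

$$
\sup_\theta\|v(\theta)\|\le C(1+\iota)^{3t}M^{2/p}\lambda^{-t}\|f\|.
$$

The constant $C$ depends only on $k,p,|\mathbb A|$.

*Proof.* Let $o=0$ if $\alpha>1$, and $o=t$ otherwise, so that $\alpha^{t-o}=\lambda^t$. For a unit with $w=\alpha$, let $\mathsf{pre}_j$ be the argument of $\varrho$ at time $j$. For $t'\ge o$, put

$$
P_{t'}(z,a)=\prod_{j=o}^{t'}\varrho'(\mathsf{pre}_j).
$$

The clock coordinate $u_o$ is used only at time $o$. Hence $\partial h_{t'}/\partial u_o=c_0\alpha^{t'-o}P_{t'}$ for $t'\ge o$, and this derivative vanishes for $t'<o$.

Let $J_0$ be the product of $J$ over all action coordinates and the clock coordinates $u_o,\dots,u_{t+1}$. Write $\tilde{\mathbb E}$ for expectation over $u$ weighted by $J_0$. The coordinates remain independent under this law, and all $L^p$ norms below refer to it. We take

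$$
v(\theta)=\frac2{c_0\lambda^t}\,\mathbf 1_{\{w=\alpha\}}\,J_0(u)\,G(u)\,(0,e_o). \tag{7}
$$

Here $G$ is a bounded function of the action coordinates and of the clock and label coordinates for times at most $t$. Then $f_{t'}(\cdot;v)=0$ for $t'<o$, and

$$
f_{t'}(\cdot;v)=\alpha^{t'-t}\,\tilde{\mathbb E}[GP_{t'}]\qquad\text{for }t'\ge o.
$$

**Later times.** Let $t'>t$. The product $\prod_{j=t+1}^{t'}\varrho'(\mathsf{pre}_j)$ is a constant multiple of $\partial h_{t'}/\partial u_{t+1}$. The function $h_{t'}$ is $\Lambda$-periodic in $c_0u_{t+1}$, so this derivative integrates to zero over $u_{t+1}$. Neither $G$ nor the earlier factors involve $u_{t+1}$. Thus $f_{t'}(\cdot;v)=0$.

**Earlier times.** Given any $G$, subtract its average over $u_t$. This at most doubles its supremum. It leaves $\tilde{\mathbb E}[GP_t]$ unchanged, because $P_t$ has mean zero in $u_t$. It makes $\tilde{\mathbb E}[GP_{t'}]=0$ for $o\le t'<t$, because $P_{t'}$ does not involve $u_t$.

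It remains to find $G$ with $\tilde{\mathbb E}[GP_t(z,a)]=f(z,a)$ for all feasible pairs.

**A biorthogonal system.** Let

$$
\tilde P(z,a)=P_t(z,a)\prod_{j=1}^kJ(u_{t,j,l_j(z)}).
$$

This function is bounded by $2^k$. It has mean zero in each of its $k$ time-$t$ label coordinates, since $\varrho'$ has mean zero over a period. We claim that

$$
\tilde{\mathbb E}[\tilde P(z,a)P_t(z',a')]=b^{t-o+1}\,\mathbf 1_{\{(z,a)=(z',a')\}}. \tag{8}
$$

If $z\ne z'$, some time-$t$ label coordinate of $z$ does not occur in $P_t(z',a')$. Integrating over it gives zero.

If $z=z'$, integrate first over $u_t$. The two time-$t$ factors give $\Gamma(c_0(u_a-u_{a'}))$, where

$$
\Gamma(x)=\frac1\Lambda\int_0^\Lambda\varrho'(y)\varrho'(y+x)\,dy.
$$

The label weights then integrate to one. Integrating over $u_{t-1},\dots,u_o$, in that order, gives a factor $b$ each time. If $a=a'$, the remaining factor is $\Gamma(0)=b$. If $a\ne a'$, it integrates to zero over $u_a$, because $\Gamma$ has mean zero over a period. This proves (8).

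**A moment bound.** The Marcinkiewicz–Zygmund inequality states that

$$
\mathbb E\Big|\sum_iU_i\Big|^p\le C_p\,\mathbb E\Big(\sum_iU_i^2\Big)^{p/2}
$$

for independent centered $U_i$. With Minkowski's inequality, it gives $\|\sum_iU_i\|_{L^p}^2\le C_p^{2/p}\sum_i\|U_i\|_{L^p}^2$. The same conclusion holds for conditionally independent, conditionally centered summands.

Let $y=(y_{z,a})$ be a unit vector, and set

$$
W=\sum_{z,a}y_{z,a}P_t(z,a),\qquad \tilde W=\sum_{z,a}y_{z,a}\tilde P(z,a).
$$

For fixed $a$, group the terms of $\tilde W$ by $l_1(z)$. Given all coordinates except $(u_{t,1,l})_l$, the groups are independent and centered. Apply the inequality, then repeat within each group for $l_2,\dots,l_k$. Labels are distinct, so the final groups contain at most one term. Summing over $a$ gives $\|\tilde W\|_{L^p}\le C'$ for a constant $C'=C'(k,p,|\mathbb A|)\ge1$.

**Duality.** By (8), Hölder's inequality and $|W|\le M$,

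$$
b^{t+1}\le\tilde{\mathbb E}[W\tilde W]\le C'\|W\|_{L^{p/(p-1)}}\le C'M^{1/p}\|W\|_{L^1}^{1-1/p}.
$$

Since $p/(p-1)\le2$, it follows that $\|W\|_{L^1}\ge\big(b^{t+1}/(C'M^{1/p})\big)^2$. By homogeneity, the functional

$$
\sum_{z,a}y_{z,a}P_t(z,a)\ \longmapsto\ \langle y,f\rangle
$$

is well defined on this subspace of $L^1$, with norm at most $C'^2b^{-2(t+1)}M^{2/p}\|f\|$.

Apply the Hahn–Banach theorem in the $L^1$ space of the coordinates on which $G$ may depend. The functional is represented by a function $G$ with the same bound on its supremum. Center $G$ in $u_t$ and substitute it into (7). The bounds $b^{-1}\le1+\iota$ and $J_0\le(1+\iota)^{|\mathbb A|+t+2}$ finish the proof. ∎

### C.3 Choice of parameters

Fix a small $\delta_0\in(0,1/4)$, and set $\Delta=8\varepsilon\gamma^{-\tau}$. Let $\tau_*$ be the largest integer with $8\varepsilon\gamma^{-\tau_*}\le\varepsilon^{2\delta_0}$, so that $\gamma^{\tau_*}\asymp\varepsilon^{1-2\delta_0}$. We use three families, each indexed by the secret words.

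| Family | $\tau_0$ | $\tau$ | $D$ |
|---|---|---|---|
| (a) | $0$ | $0$ | $\lfloor\varepsilon^{-2+4\delta_0}\rfloor$ |
| (b) | $\tau_*$ | $\tau_*$ | $\lfloor\lambda^{2\tau}\rfloor$ |
| (c) | $0$ | $\tau_*$ | $\lfloor\min\{\lambda,1/\gamma\}^{2\tau}\rfloor$ |

In all three, $\tau$ and $\ln M$ are $O(\ln(1/\varepsilon))$, with constants independent of $\iota,p,k$. We can therefore fix $\iota$ small and $p,k$ large so that, for all small $\varepsilon$,

$$
(1+\iota)^{3\tau}M^{2/p}\le\varepsilon^{-\delta_0},\qquad d\le\varepsilon^{-\delta_0}.
$$

This fixes the activation independently of $\varepsilon$.

For any policy $\pi$ and $t\le\tau$, we have $0\le Q_t^\pi\le\gamma^{\tau-t}\Delta$. The function $Q_t^\pi$ is nonzero on at most one pair for $t<\tau_0$, and on at most $D$ pairs for $\tau_0\le t\le\tau$. It vanishes for $t>\tau$.

Add the mappings from Lemma C.1 over $t\le\tau$. Their sum represents $Q^\pi$ at all times, and its norm is at most

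$$
C\varepsilon^{-\delta_0}(\tau+1)\,\Delta\Big(1+\sqrt D\max_{\tau_0\le t\le\tau}\gamma^{\tau-t}\lambda^{-t}\Big)=O\big(\varepsilon^{\delta_0}\ln(1/\varepsilon)\big)
$$

in each family. For small $\varepsilon$, we thus have $Q^\pi\in\mathscr F_\nu$ for every $\pi$.

In families (a) and (b), let $\pi^b$ play $a^\circ$ before time $\tau$ and uniformly from then on. Let $\pi^\star$ agree with it except at time $\tau$, where it plays the secret action. Then $\pi^b$ does not depend on the secrets, and $\kappa_t\le|\mathbb A|^2$ for all $t$.

### C.4 The number of trajectories

Let $K_0=|\mathbb A|^{\tau-\tau_0+1}\ge2$ be the number of words. Write $\pi[\mathbf a|i]$ for the probability, given context $i$, that $\pi$ plays $a^\circ$ before time $\tau_0$ and then plays $\mathbf a$. Since $\gamma^\tau\Delta=8\varepsilon$,

$$
V^\star-V^\pi=8\varepsilon\Big(1-\frac1D\sum_{i=1}^D\pi[\mathbf a_i|i]\Big). \tag{9}
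$$

Consider a learner that uses $n$ trajectories and outputs $\pi$. Fix $i$ and all other secrets. Let $\mathbb P_{\mathbf a}$ be the law of the interaction when $\mathbf a_i=\mathbf a$. Let $\mathbb P_0$ be the law when all signs in context $i$ have mean zero.

Let $N_{\mathbf a}$ count the trajectories with context $i$ that play the required prefix and then $\mathbf a$. Contexts are uniform, so $\sum_{\mathbf a}\mathbb E_0N_{\mathbf a}\le n/D$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathbf a})=-\tfrac12\ln(1-\Delta^2)\,\mathbb E_0N_{\mathbf a}\le\Delta^2\,\mathbb E_0N_{\mathbf a}.
$$

By Pinsker's and Jensen's inequalities, and $\sum_{\mathbf a}\pi[\mathbf a|i]\le1$,

$$
\frac1{K_0}\sum_{\mathbf a}\mathbb E_{\mathbf a}\,\pi[\mathbf a|i]\le\frac1{K_0}+\sqrt{\frac{n\Delta^2}{2DK_0}}.
$$

If $n\le DK_0/(8\Delta^2)$, the right side is at most $3/4$. By (9), the expected gap averaged over all secrets is then at least $2\varepsilon$.

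Solving the family therefore needs more than $DK_0/(8\Delta^2)$ trajectories. In families (a), (b) and (c), this is at least a constant times

$$
\varepsilon^{-4+4\delta_0},\qquad \varepsilon^{-(1-2\delta_0)\xi},\qquad \varepsilon^{-(1-2\delta_0)(\chi+\min\{\xi,2\})},
$$

respectively. Taking $\delta_0$ small in terms of $\delta,\xi,\chi$ proves parts 1 and 2.

### C.5 The width

Use family (a) if $\xi\le2$, and family (b) otherwise. Then $D\gtrsim\varepsilon^{-(1-2\delta_0)\max\{2,\xi\}}$, and each secret is a single action. Let $z^i$ be the history at time $\tau$ with the required prefix and context $i$. By (9), an $\varepsilon$-optimal policy satisfies

$$
\frac1D\sum_i\pi_\tau(\mathbf a_i|z^i)\ge\frac78. \tag{10}
$$

Consider networks of width $m\le D$ with weights bounded by $B=\varepsilon^{-C_1}$. Narrower networks are included by padding with zeros. The time-$\tau$ logits depend on $m(d+2)$ parameters. By the chain rule, their gradients have $\ell_1$ norm at most

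$$
m\big(1+\sqrt{2(d+1)}\,(\tau+1)B^{\tau+1}\big)=\exp\big(O(\ln^2(1/\varepsilon))\big).
$$

Hence a grid of $\exp(O(md\ln^2(1/\varepsilon)))$ networks approximates every such network within $1/8$, simultaneously in all the probabilities $\pi_\tau(a|z^i)$.

Draw the secrets uniformly. For a fixed grid network, the left side of (10) is an average of $D$ independent variables in $[0,1]$, each with mean $1/|\mathbb A|\le1/2$. By Hoeffding's inequality, it reaches $3/4$ with probability at most $e^{-D/8}$.

If every choice of secrets admits an $\varepsilon$-optimal network of width at most $m$, a union bound forces $md\ln^2(1/\varepsilon)\gtrsim D$. Since $d\le\varepsilon^{-\delta_0}$, part 3 follows for small enough $\delta_0$. ∎
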